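# Gradients of Lipschitz-Regularized $\alpha$-Divergences Require the Square of the Sample Size Needed for Their Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gu, Katsoulakis, Rey-Bellet and Zhu showed that the Lipschitz-regularized $\alpha$-divergence has a variational derivative for every target. They also showed that, under moment conditions, its value can be estimated from $n$ samples in $\mathbb R^d$, $d\ge3$, at rate $n^{-1/d}$. We determine how accurately the resulting gradient can be estimated. For the Gaussian location generator and every $\alpha\ge1$, the minimax rate is $n^{-1/(2d)}$ up to logarithmic factors. The gradient of the empirical loss attains this rate with no moment assumption on the target. No estimator improves the exponent, even when the target density is within an arbitrarily small fixed relative error of a Gaussian density. On the same targets, no training algorithm has excess loss below $n^{-1/d}$ or locates the best parameter more accurately than $n^{-1/(2d)}$, again up to logarithms. The lower bounds come from an explicit target containing two interlocking branched networks, through which a small translation of the generator saturates the Lipschitz constraint on a set of substantial volume.

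## 1 Introduction

A generative model is trained by following the gradient of a divergence that has been computed from finitely many samples. Statistical guarantees usually concern the value of that divergence. The algorithm uses its derivative, which may be much less accurate.

We study this question for the Lipschitz-regularized $\alpha$-divergence [4, 8],
$$D_\alpha^L(P\|Q)=\sup_{\gamma\in\mathrm{Lip}_L(\mathbb R^d)}\big\{\mathbb E_P[\gamma]-\mathbb E_Q[f_\alpha^*(\gamma)]\big\}.\tag{1}$$
Chen, Gu, Katsoulakis, Rey-Bellet and Zhu [6] proved that (1) is finite and has a variational derivative whenever $P$ has a first moment, whatever the target $Q$. For $\alpha>1$ and $d\ge3$, they obtained the estimation rate $n^{-1/d}$ under moment conditions on both measures. They left open the sharp convergence bounds and the generalization bounds that would follow from them.

We consider the generator $P_\theta=\mathcal N(\theta,I_d)$, which is known exactly, so that only $Q$ is sampled. Our results are as follows.

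- **The sharp rate for the gradient.** The minimax error for $\nabla_\theta D_\alpha^L(P_\theta\|Q)$ is $n^{-1/(2d)}$ up to logarithms (Theorem 4.2). Accuracy $\delta$ therefore costs about $\delta^{-2d}$ samples, compared with $\delta^{-d}$ for the value. The exponent is the same for nearly Gaussian targets as for targets with arbitrary tails and support.

- **The sharp rate for training.** On nearly Gaussian targets, the minimax excess loss is $n^{-1/d}$ up to logarithms (Theorem 5.1). The generalization bound given by uniform convergence thus has the best possible exponent, although the model has only $d$ parameters.

- **A construction that links the two scales.** We build targets whose fine structure affects the loss at $\theta=0$ and has almost no effect at a parameter about $n^{-1/(2d)}$ away (Proposition 6.3). The increment of the loss over this short distance is then as hard to estimate as the loss itself.

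Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 state the two theorems. Section 6 gives the construction, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Related work

**Lipschitz-regularized divergences.** These divergences were introduced in [4, 8], and their variational derivatives drive the particle algorithms of [10]. Upper bounds for estimating their values appear in [7] for bounded domains and in [6] for $\mathbb R^d$. Concentration inequalities and error bounds for the associated GANs are given in [3]. To our knowledge, no minimax rate for the gradient was previously known.

**Lower bounds for values.** Liang [15] and Niles-Weed and Rigollet [16] showed that estimating certain integral probability metrics and Wasserstein distances is nearly as hard as estimating the measures themselves. Like these works, we use priors with matching moments, a method developed in [5, 14]. The method hides the size of a fine-scale perturbation. For a lower bound on a gradient, the effect of that perturbation must also vary rapidly with $\theta$, and arranging this is our main task.

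**Gradients and dual potentials.** Bias of GAN gradients is studied in [2], nonexistence of transport gradients in [11], and the inaccuracy of empirical Wasserstein losses in [18]. Vacher and Vialard [19] use the curvature of an unbalanced semi-dual problem with quadratic cost to bound the error of its potentials. Our upper bound follows the same principle.

**Slow rates over large function classes.** Least squares over convex or Lipschitz functions is slower than the minimax rate in high dimension [13, 20]. Misspecification can also slow the minimax regret over large classes [17]. Those results concern fitting a whole function. Our lower bound applies to every estimator of one fixed smooth linear functional of the optimal discriminator.

**Ingredients of the construction.** We use the flux formulation of transport [1] and transport densities [9]. Refining a pattern near an interface is a familiar device in the study of microstructure [12]. No result from that literature is needed here.

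## 3 Background

Fix $d\ge3$, $L>0$ and $\alpha\ge1$. On $[0,\infty)$ let $f(x)=f_\alpha(x)=\frac{x^\alpha-1}{\alpha(\alpha-1)}$, with $f(x)=x\ln x$ when $\alpha=1$. The conjugate $f^*$ is nonnegative, nondecreasing and superlinear at $+\infty$. Its derivative is
$$h(y)=\big((\alpha-1)y_+\big)^{1/(\alpha-1)}\quad(\alpha>1),\qquad h(y)=e^{y-1}\quad(\alpha=1).$$
Put $y_0=f'(1)$, so that $h(y_0)=1$.

Let $p_\theta$ be the density of $P_\theta$, and write $p=p_0$. Define
$$J_{\theta,Q}(\gamma)=\mathbb E_{P_\theta}[\gamma]-\mathbb E_Q[f^*(\gamma)],\qquad F_Q(\theta)=D_\alpha^L(P_\theta\|Q).$$
We observe $n$ independent samples from $Q$, with empirical measure $\widehat Q_n$. We write $B_s$ for the closed ball of radius $s$ about the origin.

Fix $0<\varepsilon\le\frac12$ and $M\ge2\sqrt d$. We use two classes of targets:
$$\mathcal A_M=\{Q:Q(B_M)\ge\tfrac12\},\qquad \mathcal G_\varepsilon=\Big\{Q:\Big|\frac{dQ}{dP_m}-1\Big|\le\varepsilon\text{ for some }|m|\le\varepsilon\Big\}.$$
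Every probability measure belongs to some $\mathcal A_M$, and Markov's inequality gives $\mathcal G_\varepsilon\subset\mathcal A_M$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,\alpha,L,\varepsilon,M$. We always take $n$ large in terms of these parameters.

The gap in Young's inequality is
$$\Delta(\nu,y)=f(\nu)+f^*(y)-\nu y\ge0.$$
It vanishes at $y=f'(\nu)$, and $\Delta(\nu,y)\le C|y-f'(\nu)|^2$ near $(1,y_0)$. The following identity is a flux form of the infimal convolution formula of [4].

**Lemma 3.1.** *Let $Q$ have a positive density $q$. Let $Z$ be a bounded, compactly supported vector field with bounded distributional divergence. Suppose that $\nu=(p_\theta+\operatorname{div}Z)/q$ is nonnegative and that $f(\nu)\in L^1(Q)$. Put $\mathcal C(Z)=L\int|Z|\,dx+\int f(\nu)\,dQ$. Then every $\gamma\in\mathrm{Lip}_L$ satisfies*
$$\mathcal C(Z)-J_{\theta,Q}(\gamma)=\int\big(L|Z|-Z\cdot\nabla\gamma\big)\,dx+\int\Delta(\nu,\gamma)\,dQ.\tag{2}$$
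*Both integrands on the right are nonnegative.*

*Proof.* Integration by parts gives $\int\gamma p_\theta=\int\gamma\nu q+\int Z\cdot\nabla\gamma$. Substitute this into $J_{\theta,Q}$. Nonnegativity follows from $|\nabla\gamma|\le L$ and Young's inequality. $\square$

## 4 Finite-sample estimation of the gradient of $D_\alpha^L$

We first record a quantitative form of differentiability. It refines [6, Theorem 4.3] for Gaussian generators and is proved in Appendix A.

**Lemma 4.1.** *There is a constant $C_0$ such that the following holds with $\mathcal K=\{\gamma\in\mathrm{Lip}_L:|\gamma(0)|\le C_0\}$. Let $\theta\in B_1$ and $Q(B_M)\ge\frac14$.*

*(a) The functional $J=J_{\theta,Q}$ has a unique maximizer $\gamma^\star$ in $\mathrm{Lip}_L$. It lies in $\mathcal K$, and*
$$\int\frac{(\gamma-\gamma^\star)^2}{1+|x|}\,dP_\theta\le C\big(J(\gamma^\star)-J(\gamma)\big)\qquad(\gamma\in\mathcal K).$$

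*(b) The measure $\eta=h(\gamma^\star)Q$ is a probability measure with a finite first moment. Moreover,*
$$\int(\gamma-\gamma^\star)\,d(P_\theta-\eta)\le0\quad(\gamma\in\mathrm{Lip}_L),\qquad \int e^{L|y|}h(\gamma^\star)^2\,dQ\le C.$$

*(c) We have $\nabla F_Q(\theta)=\int(x-\theta)\gamma^\star(x)\,dP_\theta(x)$. For $\theta'\in B_1$,*
$$|F_Q(\theta')-F_Q(\theta)-\nabla F_Q(\theta)\cdot(\theta'-\theta)|\le C|\theta'-\theta|^2.$$

By translation it suffices to estimate the gradient at $\theta=0$. The next theorem is proved in Appendix B.

**Theorem 4.2 (Minimax rate for the gradient).** *The gradient of the empirical loss satisfies*
$$\sup_{Q\in\mathcal A_M}\mathbb E\big|\nabla F_{\widehat Q_n}(0)-\nabla F_Q(0)\big|\le Cn^{-1/(2d)}.$$
*Conversely, every estimator $\widehat G$ based on $n$ samples satisfies*
$$\sup_{Q\in\mathcal G_\varepsilon}\mathbb E\big|\widehat G-\nabla F_Q(0)\big|\ge c\,n^{-1/(2d)}(\ln n)^{-35d}.$$

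**Remark 1.** The gradient is the Gaussian average $\mathbb E[X\gamma^\star(X)]$ of a Lipschitz function. One might expect this averaging to reduce the error. In the worst case it does not improve the exponent, since the proof of the upper bound estimates all of $\gamma^\star$ at the same rate, in the norm $\int(1+|x|)|\cdot|\,dP_0$. The rate is also slower than the classical rate $n^{-1/(d+2)}$ for estimating an entire Lipschitz density on a cube.

**Remark 2.** Targets in $\mathcal G_\varepsilon$ have Gaussian tails and positive bounded densities. Stronger moment assumptions therefore cannot extend the rate of [6, Theorem 5.1] to gradients. The exponent is also unaffected by the choice of fixed $\alpha$ and $L$.

## 5 Finite-sample limits of training with $D_\alpha^L$

A training algorithm is any estimator $\widehat\theta$ with values in $B_1$. It need not use gradients or the empirical divergence. Its excess loss is
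$$\mathcal R_Q(\widehat\theta)=F_Q(\widehat\theta)-\min_{B_1}F_Q.$$
The following theorem is proved in Appendix C.

**Theorem 5.1 (Minimax excess loss).** *For every $Q\in\mathcal G_\varepsilon$,*
$$\mathbb E\sup_{B_1}|F_{\widehat Q_n}-F_Q|\le Cn^{-1/d}.$$
*Hence a minimizer of the empirical loss has expected excess loss at most $Cn^{-1/d}$.*

*Conversely, for every training algorithm there is a target $Q\in\mathcal G_\varepsilon$ such that, with probability at least $\frac14$,*
$$\mathcal R_Q(\widehat\theta)\ge\frac{c\,n^{-1/d}}{(\ln n)^{70d}}\qquad\text{and}\qquad \operatorname{dist}\Big(\widehat\theta,\operatorname*{arg\,min}_{B_1}F_Q\Big)\ge\frac{c\,n^{-1/(2d)}}{(\ln n)^{35d}}.$$

**Remark 3.** Suppose $Q=P_m$ exactly, with $|m|\le\varepsilon$. By Lemma 4.1(c), the sample mean projected onto $B_1$ has expected excess loss $O(1/n)$. Allowing any fixed relative error in the density changes the optimal exponent from $1$ to $1/d$.

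## 6 Construction of the targets

The target is a multiple of $p$ outside a small rod. Each half of the rod branches into a network, and the two networks interlock across many gaps of width $\lambda\approx n^{-1/(2d)}$. In the gaps we place a perturbation at scale $\lambda^2$, whose size the samples cannot reveal.

At $\theta=0$ the discriminator is free to oscillate in the gaps, and the perturbation adds about $\lambda^2$ to the loss. Translating the generator by about $\lambda$ puts extra mass in one half of the rod. This mass must cross the gaps, so the discriminator uses nearly all of its slope there and can no longer respond to the perturbation. The rest of the section makes this description precise.

The parameters are
$$T=\lceil(\ln n)^6\rceil,\qquad r=T^{-4},\qquad R=(T+\tfrac12)r,\qquad \lambda=5^{-k}r,\qquad \varphi_0=\lambda T^{-2},$$
where $k$ is the least positive integer for which $\lambda\le n^{-1/(2d)}$. Thus $\lambda\asymp n^{-1/(2d)}$ and $1/\lambda$ is an integer. Define $t$ by
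$$\tfrac12p(0)\,t\,(R^2-r^2/4)=\varphi_0,\qquad\text{so that}\qquad t\asymp\lambda T^4.$$
The rod is $\Omega=[-R,R]\times[-r/2,r/2]^{d-1}$, and its central cube is $S=[-r/2,r/2]^d$. We repeatedly use that every positive power of $\lambda$ is eventually smaller than every fixed power of $1/T$.

### 6.1 Two interlocking networks

**Lemma 6.1.** *There are sets $A^-,A^+,H\subset\Omega$, a unit vector $e$, and a bounded vector field $z$ vanishing outside their union, with the following properties. The three sets are finite unions of closed cubes, all with disjoint interiors.*

*(i) We have $\operatorname{dist}(A^-,A^+)\ge\lambda$. Each cube of $H$ has side $\lambda$ and has a face in $A^-$. The opposite face is its translate by $\lambda e$ and lies in $A^+$. The family $\mathcal D$ of cubes forming $A^-\cup A^+$ is invariant under $x\mapsto-x$.*

*(ii) In the sense of distributions on $\mathbb R^d$, $\operatorname{div}z=-p(0)\,t\,x_1\mathbf 1_{\Omega\setminus S}$.*

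*(iii) On $H$ we have $z=\varphi e$ for a constant $\varphi$, with $\varphi|H|=\varphi_0\lambda r^{d-1}$ and $r^d/T\le|H|\le r^d$.*

*(iv) For each $D\in\mathcal D$, of side $\ell_D$, there is a number $\zeta_D\ge\max\{\|z\|_{L^\infty(D)},\lambda^2\}$, and*
$$\sum_{D\in\mathcal D}\zeta_D^2\,\ell_D^{d-1}\le CT\varphi_0^2r^{d-1}.$$

*Proof.* We work in the $(x_1,x_2)$-plane. At the end, each square is multiplied by $[-r/2,r/2]^{d-2}$ and cut into cubes of the same side as the square.

**1. The basic pattern.** Let $N\ge5$ be a power of $5$. Divide a square into closed cells $(i,j)$, $1\le i,j\le N$, where $i$ is the column and $j$ is the row.

- The minus cells are column $1$ and the cells with $j\equiv2\pmod 4$ and $i\le N-2$.
- The plus cells are column $N$ and the cells with $j\equiv0\pmod 4$ and $i\ge3$.
- The gaps are the cells with $j\equiv3\pmod 4$, $i$ odd and $3\le i\le N-2$.

For $N=9$, with gaps marked G, the pattern is:

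```
- . . . . . . . +
- . + + + + + + +
- . G . G . G . +
- - - - - - - . +
- . . . . . . . +
- . + + + + + + +
- . G . G . G . +
- - - - - - - . +
- . . . . . . . +
```

The minus set and the plus set are disjoint. The first avoids the right side of the square, and the second avoids the left side. The gaps are pairwise disjoint and lie in the interior. Each gap meets the minus set exactly in its bottom side and the plus set exactly in its top side. There are $m=(N-1)(N-3)/8\ge N^2/25$ gaps. A half-turn preserves the pattern and exchanges the signs.

**2. A flow through the pattern.** Take cells of unit side, and let one unit of flux enter each cell of column $1$ from the left. Distribute it along that column so that each of the $(N-1)/4$ minus rows receives $4N/(N-1)\le5$ units. The flux from cell $(1,j)$ to cell $(1,j+1)$ is then
$$j-\frac{4N}{N-1}\Big\lfloor\frac{j+2}4\Big\rfloor,$$
which has absolute value at most $3$. Each minus row sends $N/m$ units upward through each of its gaps. The plus cells collect this flux by the symmetric rule and release it uniformly through the right side.

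Flux is conserved in every cell, and at most $5$ units cross any edge. Inside a cell, interpolate the horizontal fluxes linearly in $x_1$ and the vertical fluxes linearly in $x_2$. The resulting field is divergence free, has matching normal components across edges, and has norm at most $8$. It equals $(N/m)e_2$ on every gap. On the boundary of the square it has the same normal component as the constant field $e_1$.

**3. Iteration.** Initially, $A^-$ and $A^+$ consist of the $T$ squares of side $r$ to the left and to the right of $S$, respectively. The only gap is $S$, and
$$z=\tfrac12p(0)\,t\,\big(R^2-\max\{x_1^2,r^2/4\}\big)\,e_1\mathbf 1_\Omega.$$
This field satisfies (ii) and equals $\varphi_0e_1$ on $S$.

Put $\ell_j=r\,5^{-\min\{2^j-1,\,k\}}$ for $0\le j\le j_*=\lceil\log_2(k+1)\rceil$. Then
$$\ell_{j_*}=\lambda,\qquad \ell_{j+1}\ge\frac{\ell_j^2}{5r},\qquad 25^{j_*}\le25(k+1)^5\le T.$$
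At stage $j<j_*$, replace every gap by the pattern with $N=\ell_j/\ell_{j+1}$, rotated so that its left side lies on $A^-$. Add its minus and plus cells to $A^-$ and $A^+$. Replace the constant field in the old gap by the rotated and scaled field of Step 2. The normal components agree, so (ii) is preserved.

By induction, $A^-$ and $A^+$ remain disjoint, and the gaps remain pairwise disjoint. Each gap meets $A^-$ and $A^+$ in exactly two opposite sides. All gaps at a given stage have the same orientation and carry the same constant field. The half-turn symmetry also persists. At the last stage, $A^-$ and $A^+$ are disjoint unions of closed cells of one grid of mesh $\lambda$. Taking $H$ to be the union of the final gaps gives (i).

**4. Estimates.** The number $m_j$ of planar gaps of side $\ell_j$ satisfies
$$25^{-j}(r/\ell_j)^2\le m_j\le(r/\ell_j)^2.$$
Total flux is conserved, so the field in these gaps has norm $\varphi_j=\varphi_0r/(m_j\ell_j)$. In particular $\varphi_j\ge\varphi_0\lambda/r\ge\lambda^2$. Taking $j=j_*$ gives (iii).

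For the cubes created at stage $j$, take $\zeta_D=8\varphi_j$. Their contribution to the sum in (iv) is at most
$$64\varphi_j^2\,\frac{m_j\ell_j^2r^{d-2}}{\ell_{j+1}}=\frac{64\varphi_0^2r^d}{m_j\ell_{j+1}}\le320\cdot25^j\varphi_0^2r^{d-1}.$$
The initial cubes, with $\zeta_D=\varphi_0$, contribute $2T\varphi_0^2r^{d-1}$. Summing over $j$ proves (iv). $\square$

**Remark 4.** Each stage loses a constant fraction of the gap volume. The relative scale is roughly squared at each stage, so only $O(\ln\ln n)$ stages are needed. This is why the total loss is a power of $\ln n$.

### 6.2 The target densities

On each $D\in\mathcal D$ put $w(x)=L\operatorname{dist}(x,\partial D)$, and put $w=0$ elsewhere. The function $w$ is even and $L$-Lipschitz, and $0\le w\le Lr/2$.

Each $D$ splits into $2d$ pyramids on which $\nabla w$ is constant. Let $a(x)$ be $\kappa$ times the distance from $x$ to the boundary of its pyramid, where $\kappa>0$ is a small constant. Put $a=0$ outside $A^-\cup A^+$. The field
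$$Z_0=a\nabla w/L$$
is Lipschitz, and $|\operatorname{div}Z_0|\le\kappa$.

Next cut $H$ into cubes of side $b=\lambda^2$, called *microcells*, with centers $x_i$, $i\in I$. For $U\in[-1,1]^I$ define
$$\Psi_U(x)=\kappa b\sum_{i\in I}U_i\,\psi\Big(\frac{x-x_i}b\Big),\qquad \psi(x)=x\,(\tfrac12-|x|)_+.$$
Both $\Psi_U$ and $\operatorname{div}\Psi_U$ have integral zero on each microcell, and $|\operatorname{div}\Psi_U|\le d\kappa$. Set
$$Z_U=Z_0+\Psi_U,\qquad q_U=\frac{p+\operatorname{div}Z_U}{h(y_*+w)}.\tag{3}$$

Here $y_*\in[y_0-Lr/2,\,y_0]$ is chosen so that $\int q_0=1$. It exists by the intermediate value theorem, because $p+\operatorname{div}Z_0$ is a probability density for small $\kappa$. Write $h_*=h(y_*)=1+O(r)$. Since $w=0$ on $H$,
$$q_U=q_0+h_*^{-1}\operatorname{div}\Psi_U.\tag{4}$$
Thus every $q_U$ has integral one. We fix $\kappa$ so small that $|q_U/p-1|\le\varepsilon/2$ for all large $n$.

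For Theorem 5.1 we also perturb the target away from the rod. Fix a nonzero smooth radial function $\chi\ge0$ supported in $\{2\le|x|\le3\}$. For $\mu\in\mathbb R^d$ with $|\mu|=O(t)$, let
$$q_{U,\mu}(x)=q_U(x)\,\big(1+\chi(x)\,\mu\cdot x\big).$$
Since $q_U=p/h_*$ outside $\Omega$, this is a probability density, and its law lies in $\mathcal G_\varepsilon$. We write $Q_U,Q_{U,\mu}$ for these laws and $F_U,F_{U,\mu}$ for their losses.

### 6.3 The loss at two nearby parameters

The next lemma shows that the exterior of the rod contributes a negligible duality gap.

**Lemma 6.2.** *Let $K$ be $\Omega$ or $B_1$, and let $|\theta|,|\mu|=O(t)$. Suppose $\gamma\in\mathrm{Lip}_L(K)$ equals $y_*+O(t)$ on $\partial K$. Then $\gamma$ has an $L$-Lipschitz extension to $\mathbb R^d$ with*
$$\int_{K^c}\Delta(p_\theta/q_{U,\mu},\gamma)\,dQ_{U,\mu}=O(t^3).$$

*Proof.* Write $[s]$ for $s$ clipped to $[-1,1]$, and put
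$$v(x)=f'\left(\frac{h_*\,e^{[\theta\cdot x]-|\theta|^2/2}}{1+\chi(x)\,\mu\cdot x}\right).$$
This function is bounded and $O(t)$-Lipschitz, and it equals $y_*+O(t)$ on $B_2$.

Set $\gamma=v$ at points whose distance from $K$ is at least $C't$. For large $C'$, the function defined so far is $L$-Lipschitz: split a segment joining the two regions at the point where it crosses $\partial K$. Fill in the remaining collar by McShane's extension theorem.

The collar has volume $O(t)$, and there $\gamma-v=O(t)$, so it contributes $O(t^3)$. Beyond the collar the integrand vanishes unless $|\theta\cdot x|>1$, which forces $|x|\ge c/t$. On that set the integrand is at most $Ce^{C|x|}$, and its Gaussian integral is $O(t^3)$. $\square$

Put
$$\mathcal E=b|H|,\qquad c_*=L\kappa\int|\psi|,\qquad \overline{|U|}=\frac1{|I|}\sum_{i\in I}|U_i|.$$
By Lemma 6.1(iii), $\lambda^2T^{-4d-1}\le\mathcal E\le\lambda^2r^d$.

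**Proposition 6.3.** *Uniformly in $U\in[-1,1]^I$,*
$$F_U(0)=F_0(0)+c_*\,\mathcal E\,\overline{|U|}+O(b^2),\tag{5}$$
$$F_U(te_1)=F_0(te_1)+O\big(\mathcal E/(\ln n)^2\big).\tag{6}$$

*Proof.* **1. The loss at $\theta=0$.** Apply Lemma 3.1 to $Q_U$ and $Z_U$. By (3), $\nu=h(y_*+w)$. The function
$$\gamma_U=y_*+w-L\sum_{i\in I}\operatorname{sign}(U_i)\big(b/2-|x-x_i|\big)_+\tag{7}$$
is $L$-Lipschitz and satisfies $Z_U\cdot\nabla\gamma_U=L|Z_U|$ almost everywhere. It differs from $f'(\nu)=y_*+w$ by $O(b)$, and only on $H$. Hence
$$\mathcal C(Z_U)-Cb^2\le J_{0,Q_U}(\gamma_U)\le F_U(0)\le\mathcal C(Z_U).\tag{8}$$
By (4), $\int f(\nu)\,dQ_U$ does not depend on $U$, because $\nu$ is constant on $H$. Also $L\int|Z_U|=L\int|Z_0|+c_*\mathcal E\,\overline{|U|}$. This proves (5).

**2. A nearly optimal pair at $\theta=te_1$.** Apply Lemma 3.1 to $Q_0$ and $Z=Z_0+z$. On $\Omega$, Lemma 6.1(ii) and Taylor expansion give
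$$|p_\theta-p+\operatorname{div}z|\le C(tR^3+tr+t^2)\le C\lambda.$$
Thus $\nu>0$ and $f'(\nu)=y_*+w+O(\lambda)$ on $\Omega$. Outside $\Omega$ we have $\nu=p_\theta/q_0$.

Let $g=L\min\{\lambda,\operatorname{dist}(\cdot,A^-)\}$. By Lemma 6.1(i), $g=0$ on $A^-$ and $g=L\lambda$ on $A^+$. It follows that $\nabla g=Le$ on $H$. The function $\widetilde\gamma=y_*+w+g$ is $L$-Lipschitz on $\Omega$, since $\nabla w$ and $\nabla g$ are almost nowhere both nonzero. Extend it by Lemma 6.2. Then
$$\int\Delta(\nu,\widetilde\gamma)\,dQ_0\le C\lambda^2|\Omega|+Ct^3\le C\lambda^2T^{-3}r^{d-1}.\tag{9}$$

The other integrand in (2) vanishes outside $A^-\cup A^+$, including on $H$. On a cube $D\in\mathcal D$, write $u=\nabla w/L$. There the integrand equals
$$L\big(|au+z|-a-z\cdot u\big)\le L\min\Big\{2\zeta_D,\ \frac{\zeta_D^2}{2a}\Big\}.$$
The second bound follows from $\sqrt{a^2+s}\le a+s/(2a)$.

The set $\{x\in D:a(x)\le s\}$ has volume at most $Cs\,\ell_D^{d-1}$. Split $D$ into the set $\{a\le\zeta_D\}$ and dyadic ranges of $a$. There are $O(\ln n)$ ranges, because $\zeta_D\ge\lambda^2$, and each part contributes at most $C\zeta_D^2\ell_D^{d-1}$. Lemma 6.1(iv) now gives
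$$\int\big(L|Z|-Z\cdot\nabla\widetilde\gamma\big)\le C\lambda^2T^{-3}r^{d-1}\ln n.\tag{10}$$
Since $\varphi|H|=\lambda^2T^{-2}r^{d-1}$, the bounds (9) and (10) imply
$$0\le\mathcal C(Z)-F_0(te_1)\le C\varphi|H|\,\frac{\ln n}T.\tag{11}$$

**3. Saturation of the slope.** Keep $\theta=te_1$. For $\gamma\in\mathcal K$, equation (4) gives
$$\Lambda(\gamma):=J_{\theta,Q_U}(\gamma)-J_{\theta,Q_0}(\gamma)=h_*^{-1}\int_Hh(\gamma)\,\Psi_U\cdot\nabla\gamma.$$
In particular $|\Lambda(\gamma)|\le C\mathcal E$.

Let $\gamma$ be the maximizer for either $Q_0$ or $Q_U$. In both cases $J_{\theta,Q_0}(\gamma)\ge F_0(\theta)-C\mathcal E$. Use (2) and keep only the flux term on $H$. Together with (11) and $\mathcal E\le\varphi|H|T^{-2}$, this gives
$$\int_H(L-e\cdot\nabla\gamma)\le C|H|\,\frac{\ln n}T.$$
Since $|\nabla\gamma-Le|^2\le2L(L-e\cdot\nabla\gamma)$, the Cauchy–Schwarz inequality yields
$$\int_H|\nabla\gamma-Le|\le C|H|(\ln n)^{-5/2}.$$

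Replacing $\nabla\gamma$ by $Le$ in $\Lambda(\gamma)$ therefore causes an error $O(\mathcal E(\ln n)^{-5/2})$. The remaining integral is $O(\mathcal Eb^\beta)$ for some $\beta>0$, because $h$ is locally Hölder continuous and $\Psi_U$ has mean zero on each microcell. Finally, $F_U(\theta)-F_0(\theta)$ lies between the values of $\Lambda$ at the two maximizers. This proves (6). $\square$

## 7 Conclusions and discussions

For a Gaussian location generator, the gradient of $D_\alpha^L$ can be estimated for every target, and the best uniform exponent is $1/(2d)$. The best exponent for the excess loss on nearly Gaussian targets is $1/d$. Both lower bounds come from roughness of the density in a small bounded region, so assumptions on the tails cannot remove them.

The bounds are minimax statements, and the hard targets depend on $n$. We have not optimized the logarithmic factors. Our densities are discontinuous, and the sharp rates over smoothness classes remain open. So do the cases $d=1$ and $d=2$.

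## References

[1] M. Beckmann. A continuous model of transportation. *Econometrica* 20, 1952.

[2] M. Bińkowski, D. J. Sutherland, M. Arbel, A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.

[3] J. Birrell. Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834.

[4] J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *J. Mach. Learn. Res.* 23, 2022.

[5] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[6] Z. Chen, H. Gu, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Robust generative learning with Lipschitz-regularized $\alpha$-divergences allows minimal assumptions on target distributions. arXiv:2405.13962.

[7] Z. Chen, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Sample complexity of probability divergences under group symmetry. *ICML*, 2023.

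[8] P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM Control Optim. Calc. Var.* 28, 2022.

[9] L. C. Evans, W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137, 1999.

[10] H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet, M. A. Katsoulakis. Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. *SIAM J. Math. Data Sci.* 6, 2024.

[11] A. Houdard, A. Leclaire, N. Papadakis, J. Rabin. On the existence of optimal transport gradient for learning generative models. arXiv:2102.05542.

[12] R. V. Kohn, S. Müller. Surface energy and microstructure in coherent phase transitions. *Comm. Pure Appl. Math.* 47, 1994.

[13] G. Kur, F. Gao, A. Guntuboyina, B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.

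[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[15] T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

[16] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2022.

[17] A. Rakhlin, K. Sridharan, A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23, 2017.

[18] J. Stanczuk, C. Etmann, L. M. Kreusser, C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.

[19] A. Vacher, F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143.

[20] Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

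## Appendix A. Proof of Lemma 4.1

**1. Existence.** The constant function $y_0$ has $J(y_0)=0$, while
$$J(\gamma)\le\gamma(0)+C-\tfrac14f^*(\gamma(0)-LM).$$
The right side tends to $-\infty$ as $|\gamma(0)|\to\infty$. Hence $J(\gamma)\ge0$ implies $\gamma\in\mathcal K$ for a suitable $C_0$. The Arzelà–Ascoli theorem, dominated convergence for $P_\theta$ and Fatou's lemma for $Q$ give a maximizer $\gamma^\star$.

**2. Part (b).** Let $u\in\mathrm{Lip}_L$ be bounded, or let $u=\gamma^\star\pm1$. In both cases $f^*(u)\in L^1(Q)$; for the second case use $f^*(y+1)\le Cf^*(y)$. Differentiate $J(\gamma^\star+s(u-\gamma^\star))$ at $s=0^+$. Convexity of $f^*$ permits monotone convergence, and we obtain
$$\int(u-\gamma^\star)\,dP_\theta\le\int(u-\gamma^\star)\,d\eta<\infty.$$

The choices $u=\gamma^\star\pm1$ show that $\eta$ has mass one. The choice $u=0$ gives $\gamma^\star\in L^1(\eta)$. Taking $u=-L\min\{|x|,m\}$ and letting $m\to\infty$ shows that $\eta$ has a first moment. By truncation, the inequality then extends to all $u\in\mathrm{Lip}_L$.

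By Kantorovich–Rubinstein duality, an optimal coupling $\Pi$ of $P_\theta$ and $\eta$ satisfies
$$\gamma^\star(x)-\gamma^\star(y)=L|x-y|\qquad\Pi\text{-a.s.}\tag{12}$$
In particular $\gamma^\star(y)\le C_0+2L|x|-L|y|$. Since $h(s)\le Ce^s$ for all real $s$,
$$\int e^{L|y|}h(\gamma^\star)^2\,dQ=\int e^{L|y|}h(\gamma^\star(y))\,d\Pi\le C\int e^{2L|x|}\,dP_\theta\le C.$$

**3. Part (a).** For all real $s$ and $v$,
$$f^*(s+v)-f^*(s)-h(s)v\ge c\,h(s)\min\Big\{|v|,\frac{v^2}{1+s_+}\Big\}.\tag{13}$$
For $\alpha=1$, the left side is $h(s)(e^v-1-v)$ and the claim follows. For $\alpha>1$ and $s\le0$, it is convexity. For $\alpha>1$ and $s>0$, it follows by homogeneity from
$$(1+u)_+^{\alpha'}-1-\alpha'u\ge c\min\{|u|,u^2\},\qquad\alpha'=\frac\alpha{\alpha-1}.$$
The last inequality holds because its left side is convex and has a nondegenerate minimum, equal to zero, at $u=0$.

Let $\gamma\in\mathcal K$ and $g=\gamma-\gamma^\star$. By (12), $\Pi$-almost surely we have $g(y)\ge g(x)$ and $\gamma^\star(y)\le C(1+|x|)$. Thus (13) gives
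$$J(\gamma^\star)-J(\gamma)\ge\int\Big(|g(y)-g(x)|+c\min\Big\{|g(y)|,\frac{g(y)^2}{1+|x|}\Big\}\Big)\,d\Pi.$$
At least one of $|g(y)-g(x)|$ and $|g(y)|$ is at least $|g(x)|/2$. Also $|g(x)|\le C(1+|x|)$. The integrand is therefore at least $c\,g(x)^2/(1+|x|)$. This proves the inequality in (a). Uniqueness follows because $P_\theta$ has full support.

**4. Part (c).** Let $\gamma'$ be the maximizer at $\theta'$, and put $\delta=J(\gamma^\star)-J(\gamma')$. By (a) and the Cauchy–Schwarz inequality,
$$0\le F_Q(\theta')-J_{\theta',Q}(\gamma^\star)=\int(\gamma'-\gamma^\star)(p_{\theta'}-p_\theta)-\delta\le C|\theta'-\theta|\sqrt\delta-\delta\le C|\theta'-\theta|^2.$$
A Taylor expansion of $\int\gamma^\star p_{\theta'}$ completes the proof. $\square$

## Appendix B. Proof of Theorem 4.2

We need one lemma for each bound.

**Lemma B.1.** *Fix $\beta\ge0$. For a measurable function $k\ge0$, put $W^2=\int(1+|y|)^{d+1}e^{2\beta|y|}k(y)^2\,dQ$. Then*
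$$\mathbb E\sup_u\Big|\int uk\,d(\widehat Q_n-Q)\Big|\le C_\beta\,W\,n^{-1/d},$$
*where $u$ ranges over locally Lipschitz functions with $|u|+|\nabla u|\le e^{\beta|x|}$ almost everywhere.*

*Proof.* Let $V$ be a fixed bounded function or vector field supported in $B_1$. For $0<s\le1$ put
$$X_s(x)=\int s^{-d}\,V\Big(\frac{x-y}s\Big)k(y)\,d(\widehat Q_n-Q)(y).$$
Then
$$\mathbb E\int e^{\beta|x|}|X_s(x)|\,dx\le C_\beta W\min\{1,(ns^d)^{-1/2}\}.\tag{14}$$
The first bound in the minimum follows from the triangle inequality. For the second, bound $\mathbb E|X_s(x)|^2$ by $1/n$ times the second moment of one summand. Then apply the Cauchy–Schwarz inequality with the integrable weight $(1+|x|)^{-d-1}$.

Fix a smooth probability density $\phi$ supported in $B_1$. We have
$$u(y)=\int u(y+v)\phi(v)\,dv-\int_0^1\!\!\int\nabla u(y+sv)\cdot v\,\phi(v)\,dv\,ds.$$
Apply (14) with $V=\phi$ to the first term and with $V(v)=v\phi(v)$ to the second. Since $d\ge3$, we have $\int_0^1\min\{1,(ns^d)^{-1/2}\}\,ds\le Cn^{-1/d}$. $\square$

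For the lower bound we use the following result [5, Lemma 1]; see also [14]. For every even $K\ge2$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy
$$\int|u|\,d\pi_1-\int|u|\,d\pi_0\ge c/K.\tag{15}$$
The difference in that lemma is twice the error of best uniform approximation of $|u|$ by polynomials of degree $K$. This error has order $1/K$ by Bernstein's theorem.

Take $K=2\lceil\ln n\rceil$. Under *prior $j$*, for $j=0,1$, the coordinates of $U$ are independent with law $\pi_j$.

**Lemma B.2.** *Draw $U$ from prior $j$, and then draw $n$ samples from $Q_{U,\mu}$. The laws of the sample for $j=0$ and $j=1$ have total variation distance $o(1)$, uniformly in $\mu$.*

*Proof.* By (4), the likelihood factors over the microcells. The factor for microcell $i$ is a polynomial in $U_i$, of degree at most the number of samples in that cell. The two mixture densities therefore agree whenever no microcell contains more than $K$ samples.

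Each microcell has probability at most $b^d\le1/n$, and $|I|\le b^{-d}\le Cn$. Under either mixture, the exceptional event has probability at most
$$|I|\binom n{K+1}n^{-K-1}\le\frac{Cn}{(K+1)!}=o(1).\qquad\square$$

*Proof of Theorem 4.2.* **1. Upper bound.** By Hoeffding's inequality, the event $\mathcal F=\{\widehat Q_n(B_M)\ge\frac14\}$ fails with probability at most $e^{-n/8}$. Every loss is $L$-Lipschitz in $\theta$, so the error outside $\mathcal F$ is at most $2L$.

On $\mathcal F$, let $\gamma^\star$ and $\widehat\gamma$ be the maximizers at $\theta=0$ for $Q$ and $\widehat Q_n$. Put $g=\widehat\gamma-\gamma^\star$. Convexity of $f^*$ and Lemma 4.1(b) give
$$\delta_n:=J_{0,\widehat Q_n}(\widehat\gamma)-J_{0,\widehat Q_n}(\gamma^\star)\le\int g\,dP_0-\int g\,h(\gamma^\star)\,d\widehat Q_n\le\int g\,h(\gamma^\star)\,d(Q-\widehat Q_n).$$
We have $|g|+|\nabla g|\le Ce^{L|x|/4}$. Apply Lemma B.1 with $k=h(\gamma^\star)$ and $\beta=L/4$, for which Lemma 4.1(b) gives $W\le C$. It follows that $\mathbb E[\delta_n\mathbf 1_{\mathcal F}]\le Cn^{-1/d}$.

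By Lemma 4.1(c), and Lemma 4.1(a) applied to $\widehat Q_n$,
$$|\nabla F_{\widehat Q_n}(0)-\nabla F_Q(0)|\le\int(1+|x|)|g|\,dP_0\le C\sqrt{\delta_n}\qquad\text{on }\mathcal F.$$
Jensen's inequality finishes the upper bound.

**2. Lower bound.** Suppose $\widehat G$ has risk at most $\rho$ on $\mathcal G_\varepsilon$. Let $Y_1,\dots,Y_n$ be drawn from $Q_U$. For $0\le s\le t$, the law of $Y_1-se_1$ belongs to $\mathcal G_\varepsilon$, and its loss has gradient $\nabla F_U(se_1)$ at the origin. Hence
$$\widehat D=-\int_0^te_1\cdot\widehat G(Y_1-se_1,\dots,Y_n-se_1)\,ds$$
estimates $D(U)=F_U(0)-F_U(te_1)$ with expected error at most $t\rho$.

By Proposition 6.3,
$$D(U)=D(0)+c_*\mathcal E\,\overline{|U|}+o(\mathcal E/\ln n).\tag{16}$$
Under either prior, the variance of $\overline{|U|}$ is at most $1/|I|\le T^{4d+1}/n$. Thus under prior $j$, with probability $1-o(1)$, the quantity $D(U)$ is within $o(\mathcal E/\ln n)$ of a deterministic number $D_j$. By (15), $D_1-D_0\ge c\,\mathcal E/\ln n$.

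Consider the test that selects the $D_j$ nearer to $\widehat D$. By Lemma B.2, its two error probabilities sum to at least $1-o(1)$. Under one of the priors, therefore, $|\widehat D-D(U)|\ge(D_1-D_0)/3$ with probability at least $\frac13$. It follows that $\rho\ge c\rho_n$, where
$$\rho_n:=\frac{\mathcal E}{t\ln n}\ge\frac{c\lambda}{T^{4d+5}\ln n}\ge c\,n^{-1/(2d)}(\ln n)^{-24d-31}.\tag{17}$$
Finally, $24d+31\le35d$ for $d\ge3$. $\square$

## Appendix C. Proof of Theorem 5.1

The next lemma shows that, up to a negligible error, the loss is convex near the origin and $\mu$ adds a linear function of $\theta$ to it.

**Lemma C.1.** *There are numbers $c_2,c_3\asymp1$ and functions $\Phi_U$ with the following properties. Fix constants $C_1>0$ and $C_2\ge2$, and let $n$ be large.*

*(a) The function $\Phi_U$ is convex on $B_{C_2t}$. For $|\theta|\le C_2t$ and $|\mu|\le C_1t$,*
$$F_{U,\mu}(\theta)=\Phi_U(\theta)-c_2\,\mu\cdot\theta+c_3|\mu|^2+O(t^3).$$

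*(b) On $B_{2t}$ we have $|\Phi_U-\Phi_U(0)|\le Ct^2$, with $C$ independent of $C_1$ and $C_2$.*

*(c) Under either prior, $\sup_{B_{C_2t}}|\Phi_U-\mathbb E\Phi_U|=O(t^3)$ with probability $1-o(1)$.*

*(d) Suppose $C_2$ is large enough in terms of $C_1$, and $|\mu|\le C_1t$. Then every $\theta\in B_1$ with excess loss at most $t^2$ for $Q_{U,\mu}$ lies in $B_{C_2t}$.*

*Proof.* **1. The interior problem.** Define
$$V_U(\theta)=\sup_{\gamma\in\mathrm{Lip}_L(B_1)}\int_{B_1}\big((\gamma-y_*)p_\theta-f^*(\gamma)q_U\big)\,dx.\tag{18}$$
Put $\nu=(p_\theta+\operatorname{div}Z_U)/q_U$. Up to a term independent of $\gamma$, the integral in (18) equals
$$\int_{B_1}Z_U\cdot\nabla\gamma+\int_{B_1}\big(\nu\gamma-f^*(\gamma)\big)q_U.$$
For $|\theta|=O(t)$ we have $|f'(\nu)-\gamma_U|\le Ct$ on $B_1$, with $\gamma_U$ as in (7).

Clip $\gamma$ to the band $[\gamma_U-Ct,\gamma_U+Ct]$. This preserves the Lipschitz constraint. It does not decrease the first integrand, because $Z_U\cdot\nabla\gamma_U=L|Z_U|$. It does not decrease the second, because that concave function of $\gamma$ has its maximum inside the band. We may therefore restrict (18) to
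$$\gamma=y_*+w+O(t).\tag{19}$$
In particular, we may restrict it to the set $|\gamma-y_*|\le Lr$, which depends on neither $U$ nor $\theta$.

**2. Part (a).** Write $Q=Q_{U,\mu}$, and let $\nu=p_\theta/q_{U,\mu}$ outside $B_1$. Then $J_{\theta,Q}(\gamma)$ is the integral in (18) plus
$$c_0+\int_{B_1^c}\Delta(\nu,y_*)\,dQ-\int_{B_1^c}\Delta(\nu,\gamma)\,dQ.$$
Here $c_0=y_*-f^*(y_*)Q(B_1^c)$ does not depend on $U$, $\mu$ or $\theta$. The last integral is nonnegative. By Lemma 6.2, it can be made $O(t^3)$ for every $\gamma$ satisfying (19) on $B_1$.

Taylor expansion and radial symmetry give
$$\begin{aligned}\int_{B_1^c}\Delta(\nu,y_*)\,dQ&=\frac{h_*^{\alpha-1}}2\int_{B_1^c}\big((\theta-\chi\mu)\cdot x\big)^2p\,dx+O(t^3)\\&=c_1|\theta|^2-c_2\,\mu\cdot\theta+c_3|\mu|^2+O(t^3),\end{aligned}$$
with $c_1,c_2,c_3\asymp1$. The expansion in (a) follows with
$$\Phi_U(\theta)=c_0+V_U(\theta)+c_1|\theta|^2.$$
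When $|\gamma-y_*|\le Lr$, the integral in (18) has Hessian $O(r)$ in $\theta$. Hence $\Phi_U$ is a supremum of convex functions.

**3. Part (b).** Since $w$ is even,
$$\Big|\int w\,(p_\theta-p)\Big|\le Cr|\theta|^2\qquad(\theta\in B_1).\tag{20}$$
Use (19) for $|\theta|\le2t$. By (20), the integral in (18) then differs by $O(t^2)$ from its value at $\theta=0$. This proves (b).

**4. Part (c).** By (4) and integration by parts, changing one coordinate of $U$ changes $V_U(\theta)$ by at most $Cb^{d+1}$. There are at most $b^{-d}$ coordinates, so McDiarmid's inequality gives
$$\mathbb P\big(|V_U(\theta)-\mathbb EV_U(\theta)|>b^2\big)\le2\exp(-c\,b^{2-d}).$$
The functions $V_U$ are uniformly Lipschitz in $\theta$. A union bound over a $b^2$-net proves (c), since $d\ge3$ and $b^2\le t^3$.

**5. Part (d).** For $\theta\in B_1$ use the test function $\gamma_U+s\,\chi(x)\,\theta\cdot x$, where $s>0$ is a small constant. It is $L$-Lipschitz, because $\gamma_U$ is constant on the support of $\chi$. We have
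$$\int\chi\,(\theta\cdot x)\,p_\theta=e^{-|\theta|^2/2}\int\chi\,(\theta\cdot x)\sinh(\theta\cdot x)\,p\ge c|\theta|^2.$$
The term involving $f^*$ differs from $\int f^*(\gamma_U)\,dQ_U$ by $O(s|\theta||\mu|+s^2|\theta|^2)$. Fix $s$ small, and use (8) and (20) to obtain
$$F_{U,\mu}(\theta)\ge F_U(0)+c|\theta|^2-C(|\mu|+b)|\theta|-Cb^2.$$
By (a), $F_{U,\mu}(0)\le F_U(0)+C|\mu|^2+O(t^3)$. Comparing these two bounds proves (d). $\square$

*Proof of Theorem 5.1.* **1. Upper bound.** On the event $\mathcal F$ of Appendix B,
$$\sup_{B_1}|F_{\widehat Q_n}-F_Q|\le\sup_{\gamma\in\mathcal K}\Big|\int f^*(\gamma)\,d(\widehat Q_n-Q)\Big|.$$
For $\gamma\in\mathcal K$, the function $f^*(\gamma)$ and its gradient are bounded by $Ce^{L|x|}$. Since $Q$ has Gaussian tails, Lemma B.1 with $k=1$ bounds the expectation of the right side by $Cn^{-1/d}$.

The inequality $f^*(y)\ge y$ gives $0\le F_{\widehat Q_n}\le C(1+\int|y|\,d\widehat Q_n)$ on $B_1$, and likewise $0\le F_Q\le C$. By the Cauchy–Schwarz inequality, the complement of $\mathcal F$ contributes an exponentially small amount.

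**2. A successful algorithm gives common approximate minimizers.** Let $\Phi^{(j)}$ be the mean of $\Phi_U$ under prior $j$. By (15), (16) and Lemma C.1(a) with $\mu=0$,
$$\Gamma:=(\Phi^{(1)}-\Phi^{(0)})(0)-(\Phi^{(1)}-\Phi^{(0)})(te_1)\ge c\,t\rho_n.\tag{21}$$
By convexity and Lemma C.1(b), all subgradients of $\Phi^{(j)}$ on $B_t$ have norm $O(t)$. Choose $C_1$ so that their norms are at most $c_2C_1t$. Then choose $C_2$ as in Lemma C.1(d).

Put $\xi=c'\rho_n^2$, where $c'$ is a small constant. Then $t^3=o(\xi)$ and $\xi\le t^2$. Suppose, for a contradiction, that some algorithm has excess loss at most $\xi$ with probability at least $\frac34$, for every $Q_{U,\mu}$ with $|\mu|\le C_1t$.

Fix such a $\mu$ and put $v=c_2\mu$. Let $\Theta_j(v)$ be the set of points of $B_{C_2t}$ that minimize $\Phi^{(j)}(\theta)-v\cdot\theta$ over this ball to within $2\xi$. By parts (a), (c) and (d) of Lemma C.1, under mixture $j$ the output lies in $\Theta_j(v)$ with probability at least $\frac34-o(1)$. Lemma B.2 then implies
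$$\Theta_0(v)\cap\Theta_1(v)\ne\emptyset\qquad\text{whenever }|v|\le c_2C_1t.\tag{22}$$

**3. The contradiction.** Define the conjugates
$$\Xi_j(v)=\max_{\theta\in B_{C_2t}}\{v\cdot\theta-\Phi^{(j)}(\theta)\}.$$
Choose subgradients $v\in\partial\Phi^{(1)}(0)$ and $v'\in\partial\Phi^{(0)}(te_1)$. Fenchel's inequality, which is an equality at a subgradient, gives
$$\Gamma\le(\Xi_0-\Xi_1)(v)-(\Xi_0-\Xi_1)(v').\tag{23}$$

Divide the segment from $v$ to $v'$ by equally spaced points $v_0,\dots,v_m$. By (22), we can pick $\theta_l\in\Theta_0(v_l)\cap\Theta_1(v_l)$. For both values of $j$,
$$(v_{l+1}-v_l)\cdot\theta_l-2\xi\le\Xi_j(v_{l+1})-\Xi_j(v_l)\le(v_{l+1}-v_l)\cdot\theta_{l+1}+2\xi.$$
Sum over $l$. The two numbers $\Xi_j(v')-\Xi_j(v)$ lie in a common interval of length at most
$$\frac{|v'-v|\,|\theta_m-\theta_0|}m+4m\xi\le\frac{Ct^2}m+4m\xi.$$
With $m=\lceil t/\sqrt\xi\,\rceil$, inequality (23) becomes $\Gamma\le Ct\sqrt\xi=C\sqrt{c'}\,t\rho_n$. The constant $C$ does not depend on $c'$, so this contradicts (21) when $c'$ is small.

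**4. Conclusion.** Every algorithm therefore has excess loss greater than $\xi$, with probability at least $\frac14$, for some $Q=Q_{U,\mu}$. By Lemma C.1(d), every minimizer $\theta^\star$ of $F_Q$ over $B_1$ is an interior point, so $\nabla F_Q(\theta^\star)=0$. Lemma 4.1(c) then gives $\mathcal R_Q(\widehat\theta)\le C|\widehat\theta-\theta^\star|^2$. Both lower bounds now follow from (17). $\square$
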